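# Bounds on the Data Flow of Message Passing Decoders for Randomly Labeled Nonbinary LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbol message passing (SMP) sends $\log_2 q$ bits per message. We bound the number of bits needed by any local, memoryless, extrinsic decoder over the $q$-ary symmetric channel, where $q$ is a large power of two. The codes are regular low-density parity-check coset codes with random edge labels and variable node degree $d_v\ge3$. For each $2\le k\le d_v-1$, the minimum is $\frac1k\log_2q+O(1)$ on an interval of error probabilities, provided degenerate label tuples may be discarded. For the $(4,8)$, $(5,10)$ and $(6,12)$ ensembles, the interval for $k=2$ ends exactly at the large-$q$ SMP threshold. At a small fixed distance $\Delta$ below the large-$q$ belief propagation threshold, the minimum is $\exp(\Theta(\Delta^{-1/2}))\log_2q$ as $q\to\infty$.

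## I. Introduction

Decoders with small message alphabets are well established for binary low-density parity-check (LDPC) codes [1]–[3]. Limits that hold for every decoder with a given message size are less common. The closest result of this kind that we know is due to Jain *et al.* [4], who showed that bounded message alphabets cannot reach the belief propagation (BP) threshold for binary broadcasting on trees.

For the $q$-ary symmetric channel ($q$-SC), verification decoding was analyzed in [5]. With unbounded lists it attains the erasure threshold of the ensemble as $q$ grows [6], [7]. Thresholds of particular decoders with bounded lists were computed in [7]–[9]. Lázaro *et al.* [10] introduced SMP, which keeps the data flow low by exchanging single field symbols. For the $(3,5)$ ensemble and $q=512$ its threshold is $0.142$, against $0.398$ for BP. Other simplifications use lookup tables [11] or subfields [12]. These works evaluate specific algorithms and do not determine how many bits a given threshold requires.

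This paper asks how far SMP can be improved, in data flow and in threshold. We obtain two results for regular ensembles with $d_v\geq3$ and $q\to\infty$.

- **Fewer bits.** A decoder that exchanges a fraction $1/k$ of a symbol is optimal, up to an additive constant number of bits, on an interval of error probabilities (Theorem 1). For the ensembles of [10] with $d_v\ge4$, just below the limiting SMP threshold, the data flow of SMP can be asymptotically halved and cannot be reduced further.
- **Higher thresholds.** Coming within a small $\Delta$ of the limiting BP threshold takes $\exp(\Theta(\Delta^{-1/2}))$ symbols per message (Theorem 2). Up to the constant in the exponent, nothing is better than forwarding all received data.

The lower bounds allow arbitrary nonlinear, asymmetric, randomized and time-varying rules. They assume random cosets, random labels (of which a bounded fraction may be discarded), and extrinsic memoryless nodes that know only their own labels.

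The use of linear projections of symbols is familiar from Reed–Solomon repair [13] and fractional decoding [14]. Our lower bounds borrow the collision estimate of the leftover hash lemma [15] and the notion of verification from [5]–[7].

## II. Preliminaries

Let $q$ be a power of two and $3\le d_v<d_c$. Put $a=d_v-1$ and $b=d_c-1$. We consider random $(d_v,d_c)$-regular graphs with $n$ variable nodes (VNs).

The label tuples of different VNs are independent and uniform on a permutation-invariant set $\mathcal H\subseteq(\mathbb F_q\setminus0)^{d_v}$. We call $\mathcal H$ *admissible* if it contains at least half of all tuples. Keeping all tuples gives the ensemble of [10].

To treat decoders without symmetry we use a random coset, as in [16]. The symbols $X_{\mathtt v}$ are independent and uniform, and each check node (CN) $\mathtt c$ knows $s_{\mathtt c}=\sum_{\mathtt v}h_{\mathtt v,\mathtt c}X_{\mathtt v}$. For SMP, BP and the decoders constructed below, the error rate does not depend on the coset.

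The $q$-SC with error probability $\epsilon$ acts as follows. With probability $\epsilon q/(q-1)$ a VN is *blank*, and its output $Y$ is uniform and independent of $X$. Otherwise it is *clean* and $Y=X$.

A *$B$-bit decoder* uses the flooding schedule and messages that take $M=2^B$ values. A message may be any randomized function of:

- the iteration number;
- the labels at the sending node;
- the node's channel output or coset symbol;
- the latest messages received on its other edges.

The final decision at a VN may use all of its latest incoming messages. Let $P_\ell$ be the limit, as $n\to\infty$, of the symbol error rate after $\ell$ iterations. It equals the error probability on the computation tree. We denote by $B^\star(q,\epsilon)$ the least $B$ such that $P_\ell\to0$ for some admissible $\mathcal H$ and some $B$-bit decoder.

For $1\le k\le a$, define
$$
g(x)=1-(1-x)^b,\qquad f_k(y)=\Pr\{\mathrm{Bin}(a,1-y)<k\},\qquad \epsilon_k=\inf_{0<x\le1}\frac{x}{f_k(g(x))}.
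$$
Here $\epsilon_1$ is the erasure threshold of the ensemble, and $\epsilon_k\le\epsilon_1<1$. If $k<a$, then $f_k(y)=O(y^2)$, so the infimum is attained at some $x^*\in(0,\epsilon_k]$. We then write $y^*=g(x^*)$.

## III. Partial Symbol Message Passing Decoding

Fix $2\le k\le a$ and $B\le\log_2q$. Let $\pi:\mathbb F_q\to\mathbb F_2^B$ keep the first $B$ coordinates in a basis over $\mathbb F_2$.

i. **Initialization.** Each VN sends $m_{\mathtt v\to\mathtt c}=\pi(h_{\mathtt v,\mathtt c}Y_{\mathtt v})$.

ii. **CN-to-VN step.** Each CN sends
$$m_{\mathtt c\to\mathtt v}=\pi(s_{\mathtt c})-\sum_{\mathtt v'\ne\mathtt v}m_{\mathtt v'\to\mathtt c}.$$

iii. **VN-to-CN step.** A neighbor $\mathtt c'$ votes for every $x$ with $\pi(h_{\mathtt v,\mathtt c'}x)=m_{\mathtt c'\to\mathtt v}$. If exactly one $x$ has at least $k$ votes from the neighbors other than $\mathtt c$, set $\hat x=x$. Otherwise set $\hat x=Y_{\mathtt v}$. Send $\pi(h_{\mathtt v,\mathtt c}\hat x)$.

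iv. **Final decision.** Compute $\hat x$ as in step iii, using all neighbors.

### A. Complexity Analysis

A CN performs $O(d_c)$ additions of $B$-bit words. A VN solves $\binom{d_v}{k}$ binary linear systems whose matrices depend only on its labels. For fixed degrees this takes $O(\log^2q)$ bit operations after preprocessing. The data flow is $2nd_vB$ bits per iteration.

## IV. Density Evolution Analysis

**Proposition 1.** *Suppose $\gamma=4^{d_v}q2^{-kB}\le1/2$. There is an admissible $\mathcal H$, omitting at most a fraction $\gamma$ of the tuples, for which the decoder of Section III has $P_\ell\to0$ whenever $\epsilon<\epsilon_k(1-2ab\gamma)$. If no tuple is omitted and $\epsilon<\epsilon_k$ is fixed, then $\limsup_\ell P_\ell=O(\gamma)$.*

*Proof.* Fix $e_1,\dots,e_{d_v}\in\mathbb F_2^B$. For uniform labels, the probability that some $z\ne0$ satisfies $\pi(h_jz)=e_j$ for at least $k$ indices $j$ is at most
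$$
(q-1)\binom{d_v}{k}\left(\frac{q2^{-B}}{q-1}\right)^k\le\gamma. \tag{1}
$$
Let $\mathcal H$ consist of the tuples for which no such $z$ exists when all $e_j=0$.

Let $x_\ell$ be the probability that $\hat x$ is wrong at iteration $\ell$. The errors $e_j$ in the messages entering a VN are independent of each other and of that VN's labels and channel. Each is nonzero with probability at most $g(x_\ell)\le bx_\ell$.

The next estimate can be wrong in only two ways. Either the channel is wrong and fewer than $k$ messages are right, or a wrong symbol obtains $k$ votes. The latter requires some $e_j\ne0$, and then has probability at most $2\gamma$ by (1). Hence
$$
x_{\ell+1}\le\epsilon f_k(g(x_\ell))+2ab\gamma x_\ell\le(\epsilon/\epsilon_k+2ab\gamma)\,x_\ell,
$$
and $P_\ell\le d_vbx_\ell$. With all tuples allowed, the same reasoning gives $x_{\ell+1}\le(\epsilon/\epsilon_k)x_\ell+\gamma$ and $P_\ell\le d_vbx_\ell+\gamma$. ∎

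**Proposition 2.** *If $d_v\ge4$ and $ab\,\epsilon_2^{a-1}<1$, then the SMP threshold tends to $\epsilon_2$ as $q\to\infty$.*

*Proof.* The VN rule of SMP is the maximum a posteriori decision from $q$-SC observations. Its density evolution map is therefore increasing. The rule is at least as good as ours with $k=2$ and $B=\log_2q$, so the threshold is at least $\epsilon_2-o(1)$.

From $f_2(y)\le ay^{a-1}$ and $y^*\le bx^*$ we get $ab\,\epsilon_2(y^*)^{a-2}\ge1$. The hypothesis then gives $y^*>\epsilon_2$.

Take $\epsilon_2<\epsilon<y^*$ and evaluate the map at $x^*$. For large $q$, two votes outweigh one, the channel outweighs a single CN, and wrong votes coincide with vanishing probability. The value of the map thus tends to $\epsilon f_2(y^*)>x^*$. The recursion starts at $\epsilon>x^*$, so it stays above $x^*$. ∎

## V. Bounds on the Data Flow

**Theorem 1.** *In the setting of Section II, fix $2\le k\le d_v-1$. There is $\epsilon_k^-<\epsilon_k$, with $\epsilon^-_{d_v-1}=0$, such that the following hold for fixed $\epsilon\in(0,1)$ and $q\to\infty$.*

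1. *If $\epsilon<\epsilon_k$, then $B^\star\le\frac1k\log_2q+O(1)$.*
2. *If $\epsilon>\epsilon_k^-$, then $B^\star\ge\frac1k\log_2q-O(1)$.*
3. *If $\epsilon>\epsilon_k$, then $\liminf B^\star/\log_2q>\frac1k$.*

**Theorem 2.** *In the setting of Section II, there are $c,C,\Delta_0>0$, depending only on the degrees, such that for $0<\Delta<\Delta_0$ and $q\ge q_0(\Delta)$,*
$$
e^{c/\sqrt\Delta}\log_2q\;\le\;B^\star(q,\epsilon_1-\Delta)\;\le\;e^{C/\sqrt\Delta}\log_2q .
$$
*The upper bound holds without discarding labels.*

Above $\epsilon_1$ no decoder succeeds, even if the blank VNs are revealed. Since BP is optimal on the tree, Theorem 2 confirms that $\epsilon_1$ is the large-$q$ BP threshold.

Part 1 of Theorem 1 follows from Proposition 1. Parts 2 and 3 are proved next, and Theorem 2 is proved in the Appendix.

### A. Guessing on the Computation Tree

For the lower bounds we reduce the blank probability to $\epsilon$. This can only help, because each VN occurs once in the tree and may add the missing noise itself. We also fix all random choices of the decoder. The rules are then deterministic but may differ between nodes.

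A CN has *height* $t$ if its message is sent at iteration $t$. Let $S$ be the sum of $hX$ over its children. Its *view* $O$ consists of the labels and messages on the edges to its children. At height $0$, $S$ is uniform and $O$ is empty.

A VN with child CNs $j=1,\dots,a$ has the view
$$
U=\big(Y,(h_j,s_j,O_j)_{j}\big),\qquad s_j=h_jX+S_j.
$$
Its message $m$ is a function of $U$ and the label $h_0$ of its parent edge. The subtrees below the child CNs are independent of each other and of $X$, $Y$ and the VN's labels. An event *at* a node is one determined by that node's subtree and independent auxiliary randomness.

For a uniform $Z\in\mathbb F_q$, an observation $W$ and an event $A$, put
$$
\Gamma(Z|W;A)=q\sum_w\max_z\Pr\{Z=z,W=w,A\}.
$$
Thus $\Gamma/q$ is the largest probability that $A$ occurs and a guess of $Z$ from $W$ is right. It is monotone and subadditive in $A$, and revealing more cannot decrease it.

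At a CN, the *gain* of $A$ is $\Gamma(S|O;A)$. At a VN, the *message gain* is $\Gamma(h_0X|m,h_0;A)$, and the *view gain* is $\Gamma(X|U;A)$ computed with uniform labels at that VN. We use three facts.

**(G1)** Message gains are at most $M$. An event with message gain $K$ at a VN has gain at most $K$ at its parent. To see this, reveal the symbols of the other children.

**(G2)** If events $A_j$ have gains $K_j$ at the children of a VN, then $A=\{\text{blank}\}\cap\bigcap_jA_j$ has view gain at most $\prod_jK_j$. This holds for any label law, because
$$
\Pr\{X=x,U=u,A\}=\frac{\epsilon}{q^2}\Pr\{h_1,\dots,h_a\}\prod_j\Pr\{S_j=s_j-h_jx,\,O_j=o_j,\,A_j\}.
$$

**(G3)** Suppose every CN of height $\ell$ has an event of probability at least $p$ and gain at most $q^{1/(2d_v)}$. Then (G2), applied at the root, gives $P_\ell\ge\epsilon p^{d_v}-q^{-1/2}$.

We also need a collision estimate. Let $\alpha,\alpha'$ be nonnegative vectors on $\mathbb F_q$ with sums at most $1$, and let $\nu_h(z)=\sum_x\alpha(x)\alpha'(z-hx)$. For uniform $h\ne0$,
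$$
\mathbb E\|\nu_h\|_2^2\le\max\alpha\cdot\max\alpha'+\frac1{q-1}. \tag{2}
$$
Indeed, distinct pairs $(x,z)$ and $(x',z')$ satisfy $hx+z=hx'+z'$ for at most one $h$.

A *blank event* at a VN is the intersection of $\{\text{blank}\}$ with an event determined by the subtrees of its children. In the next two lemmas, $0<\tau<1$.

**Lemma 1.** *Let $A_1$ be a blank event with view gain at most $K_1$ at one child of a CN. Let $A_2$ have message gain at most $K_2$ at another child. After a set of probability at most $\tau$ is removed, $A_1\cap A_2$ has gain at most $4(2+K_1K_2/q)/\tau$ at the CN.*

*Proof.* First let the labels of the first child be uniform. Its parent label $h$ is then independent of its symbol $X$, its view $U$ and $A_1$. Use primes for the second child, and put
$$
\alpha(x)=\Pr\{X=x,A_1|U\},\qquad \alpha'(z)=\Pr\{h'X'=z,A_2|m',h'\}.
$$
For $Z=hX+h'X'$ and $W=(U,h,m',h')$ we have $\Pr\{Z=z,A_1\cap A_2|W\}=\nu_h(z)$. By (2),
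$$
\mathbb E[\nu_h(Z)\mathbb I(A_1\cap A_2)]=\mathbb E\|\nu_h\|_2^2\le\sigma:=K_1K_2/q^2+2/q.
$$
Remove the outcomes with $\nu_h(Z)>2\sigma/\tau$. By Markov's inequality they have probability at most $\tau/2$. The remaining event $A$ has $\Gamma(Z|W;A)\le2q\sigma/\tau$. Revealing the other children gives the same bound for the gain at the CN.

Passing to an admissible $\mathcal H$ multiplies probabilities, and hence gains, by at most $2$. ∎

The next lemma says that a VN that cannot identify its symbol can use only about half of the bits of its message.

**Lemma 2.** *Let $A$ be a blank event with view gain at most $\tau^2q/8$. After a set of probability at most $\tau$ is removed, its message gain is at most $6\sqrt M/\tau$.*

*Proof.* Start again with uniform labels, fix $h_0$, and put $\alpha(x)=\Pr\{X=x,A|U\}$. For $\lambda\ne0$ and $t\in\mathbb F_q$, the map
$$
(X,Y,h_j,s_j)\mapsto(\lambda X+t,\ \lambda Y+t,\ h_j/\lambda,\ s_j+h_jt/\lambda)
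$$
leaves the subtrees of the children unchanged. It preserves the joint law and the event $A$. So $\mathbb E[\alpha(x)\alpha(x')]$ is the same for all $x\ne x'$, and it is at most $1/(q(q-1))$.

Let $K=\sqrt{8M}/\tau$ and $L_m=\{x:\Pr\{X=x,A|m\}>K/q\}$. Then $|L_m|\le q/K$. Summing over the $M$ possible lists,
$$
\Pr\{A,X\in L_m\}^2\le\mathbb E\Big(\sum_{x\in L_m}\alpha(x)\Big)^2\le\mathbb E\max\alpha+\frac{M}{K^2}\le\frac{\tau^2}4 .
$$
On $A\setminus\{X\in L_m\}$ the message gain is at most $K$. Averaging over $h_0$ and paying the factor $2$ for $\mathcal H$ finishes the proof. ∎

### B. Proof of Theorem 1, Part 2

For $0<y_0\le y_1\le1$, consider a weight $w\in\{0,\frac12,1\}$ with $\Pr\{w=0\}=y_0$ and $\Pr\{w\le\frac12\}=y_1$. Let $\Sigma$ be the sum of $a$ independent copies. Suppose that
$$
g(\epsilon\Pr\{\Sigma\le k-1\})>y_0,\qquad g(\epsilon\Pr\{\Sigma\le k\})>y_1. \tag{3}
$$
Choose $\tau$ with $b\tau$ smaller than both margins, and put $K=18b/\tau$. We show that decoding fails for large $q$ if
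$$(3K)^aM^k\le\tau^2q/8.$$

We claim that every CN can be given a weight with the above law, such that $\{w\le i\}$ is an event at that CN with gain at most $KM^i$. At height $0$ all gains are at most $1$, so the claim holds.

For the induction step, let $\Sigma$ be the total weight of the children of a VN. By (G2), the event $\{\text{blank},\Sigma\le j\}$ has view gain at most $(3K)^aM^j$.

- For $j=k-1$, apply Lemma 1 with the sure event $A_2$ and $K_2=M$. This gives gain at most $12/\tau$ at the parent CN.
- For $j=k$, Lemma 2 and (G1) give gain at most $6\sqrt M/\tau$.

Each application removes probability at most $\tau$. Give the CN weight $0$ if an event of the first kind occurs for some child. Otherwise give it weight $\frac12$ if one of the second kind occurs, and weight $1$ if none does.

The gain bounds follow by subadditivity. By (3), $\Pr\{w=0\}\ge y_0$ and $\Pr\{w\le\frac12\}\ge y_1$. Raising weights at random produces equality and only shrinks the events. This proves the claim, and (G3) gives $\inf_\ell P_\ell>0$ for large $q$.

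It remains to satisfy (3). If $k=a$, then $\Sigma\le k$ always and $\Pr\{\Sigma\le k-1\}\ge y_1^2$. For any $\epsilon>0$ we can take $y_1=g(\epsilon)/2$ and $y_0$ small.

If $k<a$, start from $\epsilon=\epsilon_k$ and $y_0=y_1=y^*$. The first relation in (3) is then an equality and the second is strict. Increase $y_1$ slightly. The second stays strict. The first becomes strict, because $k$ nonzero weights can now sum to $k-1$. By continuity and monotonicity, (3) holds for all $\epsilon$ above some $\epsilon_k^-<\epsilon_k$. ∎

### C. Proof of Theorem 1, Part 3

Let $F(y)=g(\epsilon f_k(y))$. Since $\epsilon>\epsilon_k$, the maximum $2\sigma$ of $F(y)-y$ on $[0,1]$ is positive. It is attained at an interior point $y$, where $F'(y)=1$. Put
$$
J=\lceil1/\sigma\rceil,\qquad y_j=\min(y,j\sigma),\qquad K_j=q^{(2a)^j\eta}.
$$
Let $M=q^{(1+\eta)/k}$ bound the alphabet size. Choose $\eta>0$ so small that
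$$K_J^a\le M,\qquad K_J\le q^{1/(2d_v)},\qquad M^{k-1/2}K_J^a=o(q).$$

We claim that every CN can be given a level in $\{1,\dots,J,\infty\}$ such that $\{\text{level}\le j\}$ has probability $y_j$ and gain at most $K_j$ for $j\le J$. By (G3) this suffices. The claim is trivial at height $0$.

Call a VN *weak* if it is blank and fewer than $k$ of its children have level $\infty$. Call it *$j$-weak* if, in addition, fewer than $k-1$ children have level $\infty$ or all finite levels are at most $j$. By (G2), these events have view gains at most $2^aM^{k-1}K_J^a$ and $2^aM^{k-1}K_j^a$, respectively.

After removing sets of total probability at most $\sigma$, the following bounds hold at the parent CN.

- The event that some child is $j$-weak has gain $O(q^\eta K_j^a)=o(K_{j+1})$, by Lemma 1 with $K_2=M$.
- The event that two children are weak has gain $O(1)$. Apply Lemma 2 to one of them and then Lemma 1 to the pair.

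Give the CN level $j+1$ for the least $0\le j<J$ such that one of these events occurs. Give it level $\infty$ if there is no such $j$.

A VN is weak but not $j$-weak only if one child has level in $(j,J]$ and exactly $k-1$ others have level $\infty$. This has probability at most
$$
\epsilon a(y-y_j)\binom{a-1}{k-1}(1-y)^{k-1}y^{a-k}=\epsilon f_k'(y)(y-y_j).
$$
Hence the CN has exactly one weak child, which is not $j$-weak, with probability at most $F'(y)(y-y_j)$. It has some weak child with probability $F(y)$. Therefore
$$
\Pr\{\text{level}\le j+1\}\ge F(y)-(y-y_j)-\sigma=y_j+\sigma\ge y_{j+1}.
$$
Raising levels at random completes the induction. ∎

## VI. Numerical Results

Table I lists $\epsilon_2$ and $\epsilon_1$ for the ensembles of [10].

**Table I.** Thresholds of regular ensembles.

| $(d_v,d_c)$ | SMP, $q=512$ [10] | $\epsilon_2$ (half symbols, $q\to\infty$) | $\epsilon_1$ (BP, $q\to\infty$) |
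|---|---|---|---|
| (3,5) | 0.142 | 0.125 | 0.518 |
| (3,6) | 0.111 | 0.100 | 0.429 |
| (4,8) | 0.186 | 0.188 | 0.383 |
| (5,10) | 0.188 | 0.192 | 0.342 |
| (6,12) | 0.178 | 0.185 | 0.307 |

The last three ensembles satisfy the hypothesis of Proposition 2, so $\epsilon_2$ is also their limiting SMP threshold.

For the $(4,8)$ ensemble, take $k=2$, $\epsilon=0.165$ and $(y_0,y_1)=(0.35,0.65)$. The left sides of (3) exceed $0.361$ and $0.651$. Thus $B^\star=\frac12\log_2q+O(1)$ for $0.165\le\epsilon<\epsilon_2$.

For $d_v=3$ we have $\epsilon_2=1/(2d_c-2)$, and the same formula for $B^\star$ holds for all $0<\epsilon<\epsilon_2$. Here the SMP thresholds in the table exceed $\epsilon_2$. By Theorem 1, half symbols cannot reach them for large $q$.

These statements are asymptotic. The additive constant in Proposition 1 is too large to guarantee a saving at $q=512$.

## VII. Conclusions

For randomly labeled regular ensembles and large $q$, we determined the minimum message size of local memoryless extrinsic decoders in two regimes. Just below each $\epsilon_k$ with $k\ge2$, it is $\frac1k\log_2q$ up to an additive constant. Near the BP threshold, it is $\exp(\Theta(\Delta^{-1/2}))$ symbols. The exact value at other error probabilities, and the constant in this exponent, remain open.

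## Appendix: Data Flow Near the BP Threshold

Let $\epsilon=\epsilon_1-\Delta$ and $F(y)=g(\epsilon y^a)$, and let $x^*,y^*$ refer to $k=1$. Constants depend only on the degrees. Terms $o(1)$ vanish as $q\to\infty$ with $\Delta$ fixed, uniformly over decoders.

### A. Upper Bound

Let $\psi(x)=x/g(x)^a$. The function
$$
\frac{x\psi'(x)}{\psi(x)}=1-\frac{ab}{\sum_{i=0}^{b-1}(1-x)^{-i}}
$$
has positive derivative, so $\psi(x)\ge\epsilon_1+c(x-x^*)^2$. Above any fixed positive level, the erasure recursion $x\mapsto\epsilon x/\psi(x)$ therefore decreases $x$ by at least $c'(\Delta+(x-x^*)^2)$ per step. Summing over dyadic ranges of $|x-x^*|$ shows that it reaches that level in $r=O(\Delta^{-1/2})$ steps.

For $r$ iterations let all nodes forward everything they know. This takes $O((ab)^r)$ symbols per message. Each VN then forms a list for each of two child CNs. The list contains the values of $X$ obtained by erasure decoding of that subtree, under every hypothesis on which VNs are blank.

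The list sizes do not grow with $q$. Given the labels and the true blank set, the error of each candidate is either zero or uniform, independently for the two subtrees. So the lists share a wrong value with probability $o(1)$. Both contain $X$ with probability as close to $1$ as desired. The VN sends the common value if it is unique, and an erasure otherwise.

From then on, a CN solves its equation unless an input is erased, in which case it sends an erasure. A VN looks at two inputs. It sends a symbol if exactly one distinct symbol occurs among them, and an erasure otherwise. Final decisions use the same rule.

The error and erasure probabilities $u,e$ obey
$$u'\le b^2(u^2+2ue),\qquad e'\le2bu+b^2e^2.$$
So $z=\max(\sqrt u,e)$ obeys $z'\le2b^2z^{3/2}$, and it tends to $0$ from a small enough start. ∎

### B. Lower Bound

The *erasure (Doeblin) coefficient* of a CN is
$$\mathcal E=\mathbb E\big[q\min_z\Pr\{S=z|O\}\big].$$
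Revealing more cannot increase it. If $\mathcal E\ge y$, then $O$ can be simulated from the output of an erasure channel with input $S$ and erasure probability $y$. At height $0$ we have $\mathcal E=1$.

We will find $T$ such that $\mathcal E\ge y^*$ at one height implies $\mathcal E\ge y^*$ at $T$ heights above. Steps 2 to 4 show that short messages lose most of the information about values that depend on distant symbols. Step 5 shows that four such losses amount to an erasure.

Renumber the starting height as $0$. Replace the views there by erasure channel outputs with parameter $y^*$, and condition on the randomness of the simulation.

**Step 1: Nearly critical erasure decoding.** The *pattern* specifies the blank VNs and the erased CNs of height $0$. We define *known* nodes recursively.

- A CN of height $0$ is known if it is not erased.
- A VN is known if it is clean or has a known child.
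- A higher CN is known if all its children are known.

By induction, the value ($X$ or $S$) of an unknown node is uniform given the pattern and all observations in its subtree.

A CN of height $t$ is unknown with probability $y_t$, where $y_0=y^*$ and $y_{t+1}=F(y_t)$. At $\Delta=0$ we have $F(y^*)=y^*$ and $F'(y^*)=1$. So $d_t=y^*-y_t\ge0$ satisfies $d_{t+1}\le d_t+O(\Delta+d_t^2)$. For a small constant $\kappa$, induction gives
$$
y^*-y_t=O(t\Delta)\qquad\text{for } t\le\kappa/\sqrt\Delta. \tag{4}
$$
We stay in this range. For small $\kappa$, every product of consecutive factors $F'(y_t)$ then lies in $[\frac12,2]$.

A CN is *pivotal* for an ancestor CN (or for itself) if all CNs on the path between them are known, and all VNs on it are blank with exactly one known child.

Suppose each CN of height $t$ is *marked* with probability $w$, by an event at that CN which implies that it is known. Let $w_i$ be the probability that a CN of height $t+i$ has a marked pivotal descendant. With $y=y_{t+i}$,
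$$
w_{i+1}=(1-\epsilon y^a)^b-(1-\epsilon y^a-\epsilon ay^{a-1}w_i)^b .
$$
This equals $F'(y)w_i-\Theta(w_i^2)$ and is also $\Theta(w_i)$. Hence $1/w_{i+1}=1/(F'(y)w_i)+\Theta(1)$. As in Kolmogorov's estimate for critical branching processes, it follows that
$$
w_i=\Theta\!\left(\frac1{1/w+i}\right). \tag{5}
$$

Fix a CN $\mathtt c$ of height $r$. A VN below it is *essential* if it is clean, has no known child, and its parent is pivotal for $\mathtt c$. Call $\mathtt c$ *tall* if some VN in the lowest layer is essential. Applying (5) with marks at height $1$ gives
$$\Pr\{\mathtt c\text{ is tall}\}=\Theta(1/r).$$

**Step 2: Indistinguishable patterns.** Count the channel of a clean VN as a known input. We define *verified* nodes recursively.

- A CN of height $0$ is verified if it is known.
- A VN is verified if it has a verified child or at least two known inputs.
- A higher CN is verified if all its children are verified.

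Verified nodes are known. In the subtree of $\mathtt c$, let $\mathcal T$ be the set of unverified nodes with no verified ancestor. Essential VNs lie in $\mathcal T$, and so do all children of VNs in $\mathcal T$.

Let $\mathcal V$ consist of $\mathcal T$ and the pattern outside $\mathcal T$. Let $\mathcal D$ consist of all labels, and all values and observations outside $\mathcal T$. Let $W$ be the vector of channel outputs and coset symbols in $\mathcal T\setminus\{\mathtt c\}$. The view $O_{\mathtt c}$ is a function of $(\mathcal V,\mathcal D,W)$.

Given the pattern and $\mathcal D$, the vector $W$ is uniform. To see this, prove the following by induction for each node of $\mathcal T$, where a coset symbol is assigned to the parent of its CN.

- The part of $W$ in the node's subtree is uniform.
- If the node is unknown, its value is uniform and independent of that part.
- If the node is known, its value is an affine function of that part.

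At a CN these statements follow from the independence of the children. At a VN, each unknown input contributes a fresh uniform coordinate. There is at most one known input, and it contributes $X$ or $h_jX+S_j$, which is fresh and uniform because $X$ is.

Consequently, given $\mathcal V$, the pattern $\omega$ is independent of $(\mathcal D,W)$. When $\mathtt c\in\mathcal T$ is known, $S_{\mathtt c}=\Lambda_\omega(W)$ for an affine function $\Lambda_\omega$. The coefficient of $Y_{\mathtt u}$ in $\Lambda_\omega$ is nonzero exactly when $\mathtt u$ is essential.

**Step 3: Essential nodes are hard to locate.** Put $\rho_{\mathtt u}=\Pr\{\mathtt u\text{ is essential}\mid\mathcal V\}$. We claim that for a constant $\theta<1$,
$$
\sum_{\mathtt u\text{ in the lowest layer}}\mathbb E\rho_{\mathtt u}^2=O(\theta^r). \tag{6}
$$

Consider the path from $\mathtt u$ to $\mathtt c$. For a node $\mathtt n$ hanging off this path, let $\mathcal V_{\mathtt n}$ be the analogue of $\mathcal V$ for its subtree, and put $p_{\mathtt n}=\Pr\{\mathtt n\text{ is known}\mid\mathcal V_{\mathtt n}\}$.

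If $\mathtt u\in\mathcal T$, conditioning on $\mathcal V$ means conditioning on all the $\mathcal V_{\mathtt n}$ and on the event $D$ that each path VN has at most one known input. Given the $\mathcal V_{\mathtt n}$, the indicators that hanging nodes are known and that path VNs are clean are independent. The event $D$ is decreasing in them.

Harris's inequality [17] states that, under a product measure, an increasing and a decreasing event are nonpositively correlated. For $\mathtt u$ to be essential, all $r(b-1)$ hanging VNs $\mathtt v$ must be known. Hence $\rho_{\mathtt u}\le\prod_{\mathtt v}p_{\mathtt v}$, and by independence of the hanging subtrees,
$$
\mathbb E\rho_{\mathtt u}^2=\mathbb E[\rho_{\mathtt u}\mathbb I(\mathtt u\text{ is essential})]\le\Pr\{\mathtt u\text{ is essential}\}\prod_{\mathtt v}\frac{\mathbb Ep_{\mathtt v}^2}{\mathbb Ep_{\mathtt v}} .
$$

Each ratio is at most $1-\mathbb E[p_{\mathtt v}(1-p_{\mathtt v})]$. This expected conditional variance can only decrease if the pattern below $\mathtt v$ is revealed. When all children of $\mathtt v$ are unknown, $\mathcal V_{\mathtt v}$ does not depend on whether $\mathtt v$ is clean. So the expected variance is at least $(y^*/2)^a\epsilon(1-\epsilon)$, and each ratio is at most a constant $\theta<1$.

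Finally, $\sum_{\mathtt u}\Pr\{\mathtt u\text{ is essential}\}\le b\prod_{t=1}^{r-1}F'(y_t)\le2b$. This proves (6).

**Step 4: Short messages lose tall values.** Suppose $B\le\beta\log_2q$ with $\beta=\theta^{-r/6}$. Let
$$L=\{z:\Pr\{S_{\mathtt c}=z|O_{\mathtt c}\}>q^{-3/4}\},$$
so that $|L|\le q^{3/4}$.

Given $\mathcal V$, draw $N=\lceil\theta^{-r/3}\rceil$ patterns $\omega_i$ from their conditional law, independently of each other and of $(\mathcal D,W)$. By Step 2, each $(\omega_i,\mathcal D,W)$ has the original law. By (6), two of these patterns share an essential VN in the lowest layer with probability $O(N^2\theta^r)$.

If no two do, then for every tall $\omega_i$ the function $\Lambda_{\omega_i}$ involves a coordinate of $W$ that the others do not. These values are therefore independent and uniform. Given the labels, $L$ has at most $q^{b\beta}$ possible values. So the probability that more than $4b\beta+1$ of the values lie in $L$ is at most $2^Nq^{-1/4}=o(1)$. Averaging over $i$,
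$$
\Pr\{\mathtt c\text{ is tall},\,S_{\mathtt c}\in L\}\le\frac{4b\beta+1}{N}+O(N^2\theta^r)+o(1)=O(\theta^{r/6})+o(1).
$$

For large $r$ this is negligible compared with $1/r$. We can thus mark each CN of height $r$ with probability exactly $w=c_1/r$, using a subevent of $\{\text{tall},\,S\notin L\}$. The mark has gain at most $q^{1/4}$.

**Step 5: Four lost values make an erasure.** Let $T=r+\lceil A/w\rceil$, where $A$ is a large constant. Let $Q$ count the marked pivotal descendants of a CN of height $T$.

Keep each mark independently with probability $1/A$. By (5), some kept mark is pivotal with probability $\Theta(w/A)$. This probability is also at most
$$\Pr\{Q\ge4\}+\frac3A\Pr\{Q\ge1\}=\Pr\{Q\ge4\}+O(w/A^2).$$
Fixing $A$ large enough gives $\Pr\{Q\ge4\}\ge c_2/r$ and $T=O(r)$.

Now reveal the view of each CN of height $r$, and whether it is known or marked. Reveal the pattern, labels and observations of the VNs between heights $r$ and $T$, including the coset symbols of their children. If $Q\ge4$, select the first four marked pivotal CNs. Reveal the value $S$ of every other known CN of height $r$. These data determine the view of the top CN.

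If the top CN is unknown, its value is conditionally uniform. If $Q\ge4$, its value is a known constant plus $\sum_{i=1}^4\lambda_iS_i$. The $S_i$ are conditionally independent with laws $\alpha_i=\Pr\{S_i=\cdot\mid O_i,\text{marked}\}$, because the VNs on the four paths are blank and their other children are unknown. The gain bound gives $\mathbb E\max\alpha_i\le q^{-3/4}/w$.

Each $\lambda_i$ is a product of labels and inverse labels. The label directly above the $i$th selected CN occurs only in $\lambda_i$. With uniform labels at the four parent VNs, the $\lambda_i$ are therefore uniform, and independent of each other and of the $\alpha_i$. An admissible $\mathcal H$ costs a factor of at most $16$.

Let $\nu,\nu'$ be the conditional laws of $\lambda_1S_1+\lambda_2S_2$ and $\lambda_3S_3+\lambda_4S_4$. By (2), both $\mathbb E\|\nu-1/q\|_2^2$ and $\mathbb E\|\nu'-1/q\|_2^2$ are $O(q^{-3/2}/w^2)$. By the Cauchy–Schwarz inequality,
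$$
q\min_z(\nu*\nu')(z)\ge1-q\,\|\nu-1/q\|_2\,\|\nu'-1/q\|_2 ,
$$
and the right side has expectation $1-o(1)$.

The event $Q\ge4$ implies that the top CN is known, so the two contributions add. With (4), the top CN satisfies
$$
\mathcal E\ge y_T+\frac{c_2}{r}-o(1)\ge y^*-O(r\Delta)+\frac{c_2}r-o(1).
$$
Take $r=\lfloor c_3/\sqrt\Delta\rfloor$ with $c_3$ small. Then $T\le\kappa/\sqrt\Delta$, and $\mathcal E\ge y^*$ for small $\Delta$ and large $q$.

By induction, $\mathcal E\ge y^*$ at all heights divisible by $T$. By (4), $\mathcal E\ge y^*/2$ at the heights in between. Hence
$$P_\ell\ge\epsilon\,(y^*/2)^{d_v}(1-1/q)\qquad\text{for every }\ell.$$
Since $\beta=\theta^{-r/6}\ge e^{c/\sqrt\Delta}$, the lower bound of Theorem 2 follows. ∎
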